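\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mJ}{\mathsf{J}}

\begin{document}

\title{Resilient Source Coding with Separate Encoders:\\ The Rate Region Need Not Be a Polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Ahlswede's entropy positiveness condition, the rate region of two arbitrarily varying correlated sources is given by three Slepian--Wolf inequalities. We study what happens without such a condition, for separate deterministic encoders and a decoder with side information. We exhibit a source with two encoders and twelve states whose rate region is not a polyhedron. We also show that, up to scaling, the rate regions of finite sources approximate every closed, convex, upward-closed set of rates. This follows from a coding theorem for sources whose side information is ambiguous exactly about deviations by the coalitions of a union-closed family. The theorem determines their rate region to within one bit per component, for any number of encoders and all alphabet sizes. We apply the results to the exact monitoring of repeated games. The case of two encoders without side information remains open.
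\end{abstract}

\section{Introduction}\label{sec:intro}

The least rate at which a memoryless source can be described reliably is its entropy \cite{Shannon}. When the components of the source are encoded separately, Slepian and Wolf \cite{SW} found that this number is replaced by a polyhedron: each group of encoders must jointly supply one conditional entropy. Dobru\v{s}in \cite{Dobrusin} and Berger \cite{Berger} considered sources whose law changes from stage to stage with an unknown state. Ahlswede \cite{Ahl1,Ahl2} combined the two models into that of arbitrarily varying correlated sources (AVCS). He proved that the Slepian--Wolf form survives, with worst-case entropies, as long as no state makes one component a function of the other. This is the entropy positiveness condition.

The condition is unnatural when the source is the sequence of action profiles of a game, since a player may deviate to a pure action. For this reason Le Treust and Lasaulce \cite{LL1,LL2} replaced it with a restriction on who deviates. In their resilient source coding problem, one encoder sees the whole profile, the decoder has side information, and at most one player departs from a prescribed distribution. Their code colors a graph of confusable actions.

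Their work leads back to a basic question. What does the rate region of separate encoders look like when entropy positiveness is dropped? Entropies alone cannot describe it, because the problem then contains Witsenhausen's zero-error problem \cite{Wit}. One could still expect a system
\begin{equation}\label{eq:form}
\sum_{k\in J}R_k\ \ge\ \rho(J),\qquad J\subseteq\{1,\dots,K\},
\end{equation}
in which each $\rho(J)$ is built from entropies and chromatic numbers, perhaps through a limit. For zero-error coding of two sources, Koulgi, Tuncel, Regunathan and Rose \cite{KTRR} gave inner and outer bounds and a multi-letter description. Chumbalov and Romashchenko \cite{CR} studied pairs of words under a global constraint on their Hamming distance. We know of no earlier finite AVCS for which the form (\ref{eq:form}) was shown to fail.

We prove that, with side information at the decoder, it fails in a strong sense.
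\begin{itemize}
\item For one source with a binary and a ternary component, no finite system of linear inequalities describes the region (Theorem~\ref{th:hex}).
\item If undetectable deviations are made by the coalitions of a union-closed family, the region is given, to within one bit per component, by the convex hull of the transversals of that family (Theorem~\ref{th:coal}).
\item Up to scaling and approximation, convexity and monotonicity are the only restrictions on the shape of a rate region (Theorem~\ref{th:dense}).
\end{itemize}

The main difficulty is the converse, since merging a group of encoders only bounds the sum of their rates. We use linear algebra on the product structure of a distributed code. The ingredients come from Haemers' rank bound \cite{Haemers}, Delsarte's bound for codes with few distances \cite{Delsarte}, the lemma of Croot, Lev and Pach \cite{CLP}, and Tao's slice-rank argument \cite{Tao}. Huang, Klurman and Pohoata \cite{HKP} used related tools for a single binary code with prescribed distances.

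\section{Main technical results}\label{sec:main}

\subsection{Definitions and closest existing result}

All alphabets are finite. Logarithms are in base two, and $h$ is the binary entropy function. An AVCS with $K$ encoders consists of a set of states $\mc S$ and laws $P(x,y|s)$. Here $x=(x_1,\dots,x_K)\in\mc X=\prod_k\mc X_k$ is the \emph{profile} and $y\in\mc Y$ is the side information. Given a state sequence $s^n$, the stages are independent and stage $t$ has law $P(\cdot|s(t))$.

\begin{definition}
An $(n,M_1,\dots,M_K)$-code consists of maps
\begin{align*}
f_k&:\mc X_k^n\to\{1,\dots,M_k\},\qquad k=1,\dots,K,\\
g&:\textstyle\prod_k\{1,\dots,M_k\}\times\mc Y^n\to\mc X^n .
\end{align*}
Its error probability $P_e^n$ is the maximum over $s^n\in\mc S^n$ of the probability that $g$ does not return $x^n$. A vector $R\in\R_+^K$ is achievable if, for every $\varepsilon>0$ and all large $n$, some code satisfies $P_e^n\le\varepsilon$ and $\frac1n\log M_k\le R_k+\varepsilon$ for every $k$. The set of achievable vectors is the rate region $\mc R$.
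\end{definition}

The region is closed, convex by time sharing, and upward closed, that is, $\mc R+\R_+^K=\mc R$.

\begin{theorem}[Ahlswede \cite{Ahl1,Ahl2}]
Let $K=2$, with no side information. Suppose that $H(X_1|X_2)$ and $H(X_2|X_1)$ are positive in every state. Then $\mc R$ is given by (\ref{eq:form}), where $\rho(J)$ is the maximum of $H(X_J|X_{J^c})$ over all mixtures of the laws $P(\cdot|s)$.
\end{theorem}

We work at the opposite extreme. A source is \emph{deterministic} if each state emits a single pair $(x,y)$. Two distinct profiles are then \emph{confusable} if both can be emitted with the same $y$. Two distinct sequences of profiles are confusable if, at every stage, their profiles are equal or confusable.

\begin{lemma}\label{lem:zero}
Consider a deterministic source that can emit every profile of $\mc X$. If no two confusable sequences receive the same tuple of messages, some decoder has $P_e^n=0$. Conversely, every code with $P_e^n<1$ yields sets $C_k\subseteq\mc X_k^n$ with
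\begin{equation}\label{eq:bins}
|C_k|\ge|\mc X_k|^n/M_k
\end{equation}
such that $C_1\times\dots\times C_K$ contains no two confusable sequences.
\end{lemma}

\begin{IEEEproof}
Two distinct sequences are confusable exactly when both can be emitted with the same $y^n$. This gives the first claim. If two such sequences receive the same messages, the decoder errs on one of them, and some state sequence produces that error with probability one. For the second claim it is therefore enough to take for $C_k$ a largest fiber of $f_k$.
\end{IEEEproof}

It is easy to see that separate encoders can do worse than a joint one. Let $x_1,x_2\in\{1,\dots,q\}$ be arbitrary and let $y$ be the unordered pair $\{x_1,x_2\}$. A joint encoder needs one bit. Separate encoders need $R_1+R_2\ge\log q$, because $(a,b)$ and $(b,a)$ are confusable for all words $a\ne b$. This is the usual rectangle argument of communication complexity \cite{KN}. It changes the constants in (\ref{eq:form}), whereas our results concern the form itself.

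\subsection{New results}

The \emph{hexagon source} has twelve states $(v,e)\in\Z_6\times\{0,1\}$ and emits
\[
x_1=v \bmod 2,\qquad x_2=v\bmod 3,\qquad y=v+e\in\Z_6 .
\]
Given $y$, each component determines the other. Merging the encoders gives only $R_1+R_2\ge1$, and the point $(1,0)$ is achievable.

\begin{theorem}\label{th:hex}
For the hexagon source, let $r(t)=\min\{R_2:(t,R_2)\in\mc R\}$. For $0\le t\le 1/8$,
\begin{equation}\label{eq:cusp}
\tfrac{2}{81}\,t^{2/3}\ \le\ \log3-r(t)\ \le\ h(\sqrt{2t})+\sqrt{2t}.
\end{equation}
In particular, $\mc R$ is not a polyhedron.
\end{theorem}

The last assertion uses both bounds. The upper bound gives $r(0)=\log3$. If $\mc R$ were a polyhedron, $r$ would be affine near $0$, contradicting the lower bound. It follows that time sharing among finitely many block codes cannot attain the whole region.

Side information can be traded for one more encoder. Give $y$ to a third encoder and require the decoder to recover it too. The section of the new region at $R_3=\log 6$ is the old region: at that rate $y^n$ can be sent in full, and any third message is a function of $y^n$. Thus there is also a non-polyhedral region with three encoders and no side information.

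The hexagon belongs to a general class. Suppose that the profile has $m$ components $a_1,\dots,a_m$, with alphabet sizes $q_1,\dots,q_m\ge2$. Let $I_1,\dots,I_K$ be disjoint sets with union $\{1,\dots,m\}$. Encoder $k$ observes $x_k=(a_i)_{i\in I_k}$. Write $d(x,x')=\{i:a_i\ne a_i'\}$.

\begin{definition}\label{def:coal}
Let $\mc F$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$, closed under unions. A \emph{coalition source} for $\mc F$ is a deterministic source that can emit every profile, and in which $x$ and $x'$ are confusable if and only if $d(x,x')\in\mc F$.
\end{definition}

Such a source exists for every $\mc F$ and all alphabet sizes. Take as states the ordered pairs $(x,x')$ with $d(x,x')\in\mc F$, and emit $x$ with the side information $\{x,x'\}$.

A \emph{transversal} of $\mc F$ is a set that meets every member of $\mc F$. Let $\mc T\subseteq[0,1]^m$ be the convex hull of the indicator vectors of the transversals. Let $\mc P$ be the set of vectors $R$ for which some $\alpha\in\mc T$ satisfies
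\begin{equation}\label{eq:inner}
R_k\ge\sum_{i\in I_k}\alpha_i\log q_i\qquad\text{for all }k.
\end{equation}

\begin{theorem}\label{th:coal}
For every coalition source, $\mc P\subseteq\mc R$. Conversely, for every $R\in\mc R$ there is an $\alpha\in\mc T$ such that
\begin{equation}\label{eq:outer}
R_k\ge\sum_{i\in I_k}\big(\alpha_i\log q_i-h(\alpha_i)\big)\qquad\text{for all }k.
\end{equation}
In particular, $\mc R+(|I_1|,\dots,|I_K|)\subseteq\mc P$.
\end{theorem}

The gap depends neither on the alphabets nor on $\mc F$. This uniformity lets us prescribe the shape of the region.

\begin{theorem}\label{th:dense}
Let $\mc C\subseteq\R_+^K$ be nonempty, closed, convex and upward closed, and let $\eta>0$. There are a finite deterministic source, with $K$ encoders and side information, and a number $\lambda>0$ such that
\[
\mc C+\eta\one\subseteq\lambda^{-1}\mc R
\qquad\text{and}\qquad
\lambda^{-1}\mc R+\eta\one\subseteq\mc C ,
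\]
where $\one=(1,\dots,1)$.
\end{theorem}

For Theorem~\ref{th:hex} we use finer bounds, available when one component is binary. Let $\mc H_q$ be a coalition source with two encoders, one component each, alphabet sizes $2$ and $q$, and $\mc F=\{\{1,2\}\}$. Two elements of $\Z_6$ differ both modulo $2$ and modulo $3$ exactly when their difference is $\pm1$. Hence the hexagon source is $\mc H_3$. For $\delta\in[0,1]$ put
\begin{align*}
\varphi(\delta)&=1-h\big(\tfrac{1-\delta}{2}\big),\\
V_q(\delta)&=\begin{cases}h(\delta)+\delta\log(q-1),&\delta\le1-1/q,\\ \log q,&\delta>1-1/q.\end{cases}
\end{align*}
The function $\varphi$ increases strictly from $0$ to $1$, and $V_q$ is continuous and nondecreasing. We use the standard estimates
\begin{gather}
\delta^2/2\le\varphi(\delta)\le\delta^2,\label{eq:phi}\\
\sum_{j\le\delta n}\binom nj(q-1)^j\le2^{nV_q(\delta)}.\label{eq:ball}
\end{gather}

\begin{proposition}\label{prop:bin}
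Let $r_q(t)$ be the least $R_2$ such that $(t,R_2)$ is achievable for $\mc H_q$. For all $q\ge2$ and $\delta\in[0,1]$,
\begin{equation}\label{eq:bin}
\log q-V_q(\delta)\ \le\ r_q(\varphi(\delta))\ \le\ V_q(1-\delta).
\end{equation}
\end{proposition}

Since $V_q(\delta)\le1+\delta\log q$, the rate $r_q(\varphi(\delta))$ is within one bit of $(1-\delta)\log q$. As $q\to\infty$, the boundary of the region, with $R_2$ normalized to $u=R_2/\log q$, therefore tends to the curve $R_1=1-h(u/2)$, $0\le u\le1$.

\section{Proofs of the theorems}\label{sec:proofs}

We give the codes first, then the converses, and finally deduce Theorem~\ref{th:dense}.

\subsection{Achievability}

\emph{Coalition sources.} Let $T$ be a transversal. Two profiles that agree on $T$ are not confusable. It is therefore enough for the encoders to send the components in $T$ without compression. Time sharing among the transversals gives $\mc P\subseteq\mc R$.

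\emph{The upper bound in (\ref{eq:bin}).} Two sequences of $\mc H_q$ are confusable exactly when their first components and their second components differ on the same nonempty set of stages.

Cover $\{0,1\}^n$ by Hamming balls of radius $\lfloor(1-\delta)n/2\rfloor$. If a ball has $B$ points, then $\lceil n2^n/B\rceil$ random centers miss a given point with probability at most $e^{-n}$. So there is a cover by $2^{n\varphi(\delta)+o(n)}$ balls. The first encoder names a ball containing its word. Two words with the same first message then differ in at most $(1-\delta)n$ stages.

Join two distinct $q$-ary words if they differ in at most $(1-\delta)n$ stages. By (\ref{eq:ball}), a greedy coloring of this graph uses at most $2^{nV_q(1-\delta)}$ colors. The second encoder sends the color of its word. Two confusable sequences with the same first message have different second messages, and Lemma~\ref{lem:zero} applies.

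\emph{The lower bound in (\ref{eq:cusp}).} The preceding code saves nothing for the second encoder when $\delta\le1/q$. To reach small $\delta$, we make the hexagon simulate a source with a large alphabet.

Let $Q=3^j$ with $j\ge1$, and let $w=(Q-1)/2$. The ternary simplex code is a linear code of length $w$ and dimension $j$, all of whose nonzero words have weight $3^{j-1}$ \cite{MS}. This weight is odd.

Cut the stages into blocks of length $w$. In each block, the second encoder sends the coset of the simplex code that contains its word, at a cost of $(w-j)\log3$ bits. Let $z\in\{1,\dots,Q\}$ be the index of the word in that coset. The first encoder computes the parity $b$ of its block. The encoders now apply a code for $\mc H_Q$ to the sequences of values $b$ and $z$.

Take two confusable hexagon sequences with the same cosets, and consider one block. If $z=z'$, their ternary words agree in this block. So do their binary words, and $b=b'$. If $z\ne z'$, their ternary words differ in an odd number of stages. So do their binary words, and $b\ne b'$. The second case occurs in at least one block. The derived sequences are thus confusable for $\mc H_Q$ and receive different messages.

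Using the upper bound in (\ref{eq:bin}) for $\mc H_Q$, we obtain the achievable pair
\begin{equation}\label{eq:concat}
R_1=\frac{\varphi(\delta)}{w},\qquad
R_2=\log3-\frac{\log Q-V_Q(1-\delta)}{w}.
\end{equation}
Choose $\delta=3/Q$. The inequality $a\ln(a/b)\ge a-b$ gives
\begin{align*}
\log Q-V_Q(1-\delta)
&=\delta\log(\delta Q)+(1-\delta)\log\frac{1-\delta}{1-1/Q}\\
&\ge\frac{3\ln3-2}{Q\ln2}\ \ge\ \frac1Q .
\end{align*}
Since $Q/3\le w\le Q/2$, it follows from (\ref{eq:phi}) and (\ref{eq:concat}) that
\[
R_1\le 27/Q^3,\qquad R_2\le\log3-2/Q^2 .
\]
Given $0<t\le1/8$, take the power $Q$ of $3$ with $3t^{-1/3}\le Q<9t^{-1/3}$. Then $R_1\le t$ and $R_2\le\log3-\frac2{81}t^{2/3}$. For $t=0$, the second encoder sends its whole word.

\subsection{Converse}

\emph{The lower bound in (\ref{eq:bin}).} Take a code for $\mc H_q$ with $P_e^n<1$, and sets $C_1,C_2$ as in Lemma~\ref{lem:zero}. For words $c,c'$ of length $n$, let $D(c,c')\in\F_2^n$ be the indicator of the stages where they differ. Put
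\[
\Delta_k=\{D(c,c'):c,c'\in C_k\}.
\]
The product $C_1\times C_2$ contains no confusable pair, so
\begin{equation}\label{eq:disjoint}
\Delta_1\cap\Delta_2=\{0\}.
\end{equation}

Let $\ell$ be the least degree of a multilinear polynomial $p$ over $\F_2$ that equals $1$ at $0$ and vanishes on $\Delta_2\setminus\{0\}$. Such a polynomial exists, and $0\le\ell\le n$. We show that a small $\ell$ makes $C_2$ small, while a large $\ell$ makes $C_1$ small.

\emph{First,} the matrix $p(D(c,c'))$, indexed by $c,c'\in C_2$, is the identity. For fixed $c'$, the function $c\mapsto p(D(c,c'))$ is a sum of functions of at most $\ell$ coordinates. Fix one symbol of the alphabet. Such sums are spanned by the products of at most $\ell$ indicators $[c(t)=a]$, taken at distinct stages $t$, with $a$ different from the fixed symbol. Hence
\begin{equation}\label{eq:C2}
|C_2|\le\sum_{i\le\ell}\binom ni(q-1)^i\le2^{nV_q(\ell/n)} .
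\end{equation}

\emph{Second,} by minimality, every polynomial of degree less than $\ell$ that vanishes on $\Delta_2\setminus\{0\}$ also vanishes at $0$. On the space of polynomials of degree less than $\ell$, evaluation at $0$ is therefore a linear combination of the evaluations at points of $\Delta_2\setminus\{0\}$. This gives a function $p^*:\F_2^n\to\F_2$, supported on $\Delta_2$, with $p^*(0)=1$ and
\[
\sum_{z\in\F_2^n}p^*(z)f(z)=0\qquad\text{whenever }\deg f<\ell .
\]
(If $\ell=0$, take the indicator of $0$.) The dual of the Reed--Muller code of order $\ell-1$ is the Reed--Muller code of order $n-\ell$ \cite[Ch.~13]{MS}. Thus $\deg p^*\le n-\ell$.

By (\ref{eq:disjoint}), $p^*$ vanishes on $\Delta_1\setminus\{0\}$. So the matrix $p^*(c+c')$, indexed by $c,c'\in C_1$, is the identity. We bound its rank as in \cite{CLP}. Each monomial in the expansion of $p^*(c+c')$ has degree at most $(n-\ell)/2$ in $c$ or in $c'$. Group the monomials according to this factor of low degree. Each group is a matrix of rank at most one, whence
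\begin{equation}\label{eq:C1}
|C_1|\le2\sum_{i\le(n-\ell)/2}\binom ni\le2^{1+n(1-\varphi(\ell/n))}.
\end{equation}

By (\ref{eq:bins}), (\ref{eq:C2}) and (\ref{eq:C1}),
\begin{align*}
\tfrac1n\log M_1&\ge\varphi(\ell/n)-\tfrac1n,\\
\tfrac1n\log M_2&\ge\log q-V_q(\ell/n).
\end{align*}
Apply this to a sequence of codes achieving $(\varphi(\delta),R_2)$, and pass to a subsequence along which $\ell/n\to\delta'$. The first inequality gives $\delta'\le\delta$. The second then gives $R_2\ge\log q-V_q(\delta)$. This proves Proposition~\ref{prop:bin}.

\emph{The upper bound in (\ref{eq:cusp}).} Write $t=\varphi(\delta)$. By (\ref{eq:phi}), $\delta\le\sqrt{2t}\le1/2$. Therefore
\[
\log3-r(t)\le V_3(\sqrt{2t})=h(\sqrt{2t})+\sqrt{2t},
\]
which completes the proof of Theorem~\ref{th:hex}.

\emph{Coalition sources.} We construct a matrix that restricts to the identity on every product of fibers. If the rates are too small, we find a nonzero product vector in its kernel.

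Let $\mc L=\mc F\cup\{\emptyset\}$. Define $\mu:\mc L\to\Z$ recursively by $\mu(\emptyset)=1$ and
\[
\sum_{F'\in\mc L,\ F'\subseteq F}\mu(F')=0\qquad(F\in\mc F).
\]
This is the M\"obius function of $\mc L$ \cite{Rota}. Suppose that $S$ is not a transversal. The union of all members of $\mc F$ disjoint from $S$ is again a member of $\mc F$. Applying the recursion to it gives
\begin{equation}\label{eq:mob}
\sum_{F\in\mc L,\ F\cap S=\emptyset}\mu(F)=0 .
\end{equation}

Let $\mI_i$ and $\mJ_i$ be the identity matrix and the all-ones matrix of order $q_i$. Define a real matrix indexed by profiles,
\[
\Psi=\sum_{F\in\mc L}\mu(F)\bigotimes_{i\in F}(\mI_i-\mJ_i)\otimes\bigotimes_{i\notin F}\mI_i ,
\]
where each factor acts on its own component. The term indexed by $F$ is supported on the pairs with $d(x,x')=F$. So $\Psi$ has ones on its diagonal and vanishes on distinct profiles that are not confusable.

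Expanding the products gives
\begin{equation}\label{eq:expand}
\Psi=\sum_{T}(-1)^{|T|}c_T\bigotimes_{i\in T}\mJ_i\otimes\bigotimes_{i\notin T}\mI_i ,
\end{equation}
where, by inclusion--exclusion,
\[
c_T=\sum_{F\in\mc L,\ F\supseteq T}\mu(F)
=\sum_{S\subseteq T}(-1)^{|S|}\!\!\sum_{F\in\mc L,\ F\cap S=\emptyset}\!\!\mu(F).
\]
If $T$ is not a transversal, neither is any of its subsets, and $c_T=0$ by (\ref{eq:mob}). Only transversals therefore occur in (\ref{eq:expand}).

Now take a code with $P_e^n<1$ and the set $C=\prod_kC_k$ of Lemma~\ref{lem:zero}. The principal submatrix of $\Psi^{\otimes n}$ on $C$ is the identity. By (\ref{eq:expand}), it is also a linear combination of matrices
\[
B_1\otimes\dots\otimes B_K,
\]
one for each sequence $(T_1,\dots,T_n)$ of transversals. Here $B_k$ is the principal submatrix on $C_k$ of a tensor product over $i\in I_k$ and $t\le n$. Its factor at $(i,t)$ is $\mJ_i$ if $i\in T_t$, and $\mI_i$ otherwise.

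Define the \emph{type} $\alpha$ of such a term by $\alpha_i=|\{t:i\in T_t\}|/n$. There are at most $(n+1)^m$ types, and all lie in $\mc T$. Among the terms of type $\alpha$, at most
\[
\prod_{i\in I_k}\binom n{\alpha_in}\le\prod_{i\in I_k}2^{nh(\alpha_i)}
\]
distinct matrices $B_k$ occur. Each has rank at most $\prod_{i\in I_k}q_i^{n(1-\alpha_i)}$. The sum of their ranks is thus at most
\[
N_k(\alpha)=|\mc X_k|^n\,2^{-n\sum_{i\in I_k}(\alpha_i\log q_i-h(\alpha_i))}.
\]

We claim that some type $\alpha$ satisfies
\begin{equation}\label{eq:claim}
|C_k|\le(n+1)^mN_k(\alpha)\qquad\text{for all }k .
\end{equation}
Otherwise, assign each type to an index $k$ at which (\ref{eq:claim}) fails. The distinct matrices $B_k$ arising from the types assigned to $k$ have total rank less than $|C_k|$. They therefore annihilate a common nonzero vector $v_k\in\R^{C_k}$. Every term $B_1\otimes\dots\otimes B_K$ then annihilates the nonzero vector $v_1\otimes\dots\otimes v_K$. This is impossible, since a linear combination of these terms is the identity.

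From (\ref{eq:bins}) and (\ref{eq:claim}) we get, for all $k$,
\[
\frac{\log M_k}{n}\ge\sum_{i\in I_k}\big(\alpha_i\log q_i-h(\alpha_i)\big)-\frac{m\log(n+1)}n .
\]
Letting $n\to\infty$ and using the compactness of $\mc T$ gives (\ref{eq:outer}). As $h\le1$, Theorem~\ref{th:coal} follows.

\subsection{Proof of Theorem \ref{th:dense}}

If $0\in\mc C$, a constant source will do. Otherwise fix an integer $N\ge1/\eta$. By Dickson's lemma, the set of nonnegative integer vectors $z$ with $z/N\in\mc C$ has finitely many minimal elements $z^1,\dots,z^L$. None of them is zero. Put
\[
\mc C_0=\operatorname{conv}\{z^1/N,\dots,z^L/N\}+\R_+^K .
\]
Convexity and upward closure give $\mc C_0\subseteq\mc C$. Rounding up to the grid gives $\mc C+\one/N\subseteq\mc C_0$.

For each pair $(j,k)$ with $z^j_k>0$, give encoder $k$ a component $(j,k)$ with $2^{Lz^j_k}$ values. Let $T_j$ be the set of components with first index $j$. Let $\mc F$ consist of the sets that meet every $T_j$. This family is nonempty, excludes the empty set, and is closed under unions.

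A set containing some $T_j$ is a transversal of $\mc F$. A set containing no $T_j$ is not, because its complement belongs to $\mc F$. The region (\ref{eq:inner}) of a coalition source for $\mc F$ is therefore $\mc P=\lambda\mc C_0$, with $\lambda=LN$. Each encoder has at most $L$ components, so Theorem~\ref{th:coal} yields
\[
\mc C_0\subseteq\lambda^{-1}\mc R,\qquad \lambda^{-1}\mc R+\one/N\subseteq\mc C_0 .
\]
The two required inclusions follow.

\section{Application to games}\label{sec:games}

Consider a repeated game with action sets $\mc A_k$ and a public signal drawn from $\daleth(\cdot|a)$. In \cite{LL1,LL2}, one mediator sees the whole action profile and supplements this signal. Suppose instead that each player is watched by a separate, non-strategic monitor, and that monitor $k$ broadcasts over a noiseless link of rate $R_k$.

We ask for \emph{exact monitoring}: whatever is played, each block of action profiles must be recoverable with probability one from the signals and the broadcasts. This is the coding problem for the deterministic source whose states are the pairs $(a,y)$ with $\daleth(y|a)>0$.

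\emph{Two players.} Let the signal be an unordered pair consisting of the true profile and a decoy. The decoy can be any profile in which both players act differently. With two actions each, as in the prisoner's dilemma, the required rates are exactly $R_1+R_2\ge1$. Indeed, each signal sequence leaves $2^n$ candidates, and either monitor can resolve them alone.

Now give the second player a third action. The source becomes the hexagon, and the set of sufficient rates is no longer a polygon. A first monitor of vanishing rate forces the second to use rate $\log3\approx1.58$, although each signal leaves only two candidates. On the other hand, parities and simplex cosets with $w=4$ already achieve $(1/4,\frac12\log3)\approx(0.25,0.79)$. Time sharing between the two monitors would need $R_2\approx1.19$ at the same $R_1$. By (\ref{eq:cusp}), the rate saved on the second link per unit of rate on the first tends to infinity as $R_1\to0$.

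\emph{Collusion on a network.} Let the players be the vertices of a graph with at least one edge, and give each of them $q$ actions. Suppose that two profiles can produce the same signal exactly when the set of players who act differently is a union of edges. The transversals are the vertex covers. By Theorem~\ref{th:coal}, the rate region is the upward closure of the vertex cover polytope, scaled by $\log q$, to within one bit per player.

The form (\ref{eq:form}) can fail here even though all action sets have the same size. Take a hub $0$ joined to all vertices of a five-cycle $1,\dots,5$. A vertex cover contains either the whole cycle, or the hub and at least three vertices of the cycle. Hence exact monitoring requires
\begin{equation}\label{eq:wheel}
2R_0+R_1+\dots+R_5\ge5\log q-7 .
\end{equation}
For $q>2^{21}$, the vector with all coordinates $\frac23\log q$ violates (\ref{eq:wheel}). Yet it satisfies every valid inequality of the form (\ref{eq:form}). To see this, note that every set $J$ of players contains an independent set of size at least $|J|/3$. The complement of that independent set is a vertex cover, and it gives an achievable vector with $\sum_{k\in J}R_k\le\frac23|J|\log q$.

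\section{Conclusion}

Without entropy positiveness, the rate region of an AVCS with decoder side information need not keep the Slepian--Wolf form, whatever constants are used. It can fail to be a polyhedron with two encoders and twelve states, and after scaling it can approximate any closed, convex, upward-closed set. For union-closed families of deviating coalitions, it nevertheless has an explicit description to within one bit per component.

Our results leave two questions open. The first is the exact order of $\log3-r(t)$ for the hexagon, which lies between $t^{2/3}$ and $\sqrt t\log(1/t)$. The second is the shape of the region for two encoders without side information, since our examples need either side information or a third encoder.

\begin{thebibliography}{99}

\bibitem{Ahl1}
R.~Ahlswede, ``Coloring hypergraphs: A new approach to multi-user source coding, part 1,'' \emph{J. Combin. Inform. System Sci.}, 4(1):76--115, 1979.

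\bibitem{Ahl2}
R.~Ahlswede, ``Coloring hypergraphs: A new approach to multi-user source coding, part 2,'' \emph{J. Combin. Inform. System Sci.}, 5(3):220--268, 1980.

\bibitem{Berger}
T.~Berger, ``The source coding game,'' \emph{IEEE Trans. Inform. Theory}, 17(1):71--76, 1971.

\bibitem{CR}
D.~Chumbalov and A.~Romashchenko, ``On the combinatorial version of the Slepian--Wolf problem,'' arXiv:1511.02899, 2015.

\bibitem{CLP}
E.~Croot, V.~F. Lev and P.~P. Pach, ``Progression-free sets in $\Z_4^n$ are exponentially small,'' \emph{Ann. of Math.}, 185(1):331--337, 2017.

\bibitem{Delsarte}
P.~Delsarte, ``Four fundamental parameters of a code and their combinatorial significance,'' \emph{Information and Control}, 23:407--438, 1973.

\bibitem{Dobrusin}
R.~L. Dobru\v{s}in, ``Unified methods of optimal quantizing of messages,'' \emph{Sov. Math.}, 4:284--292, 1963.

\bibitem{Haemers}
W.~Haemers, ``On some problems of Lov\'asz concerning the Shannon capacity of a graph,'' \emph{IEEE Trans. Inform. Theory}, 25(2):231--232, 1979.

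\bibitem{HKP}
H.~Huang, O.~Klurman and C.~Pohoata, ``On subsets of the hypercube with prescribed Hamming distances,'' \emph{J. Combin. Theory Ser. A}, 171:105156, 2020.

\bibitem{KTRR}
P.~Koulgi, E.~Tuncel, S.~L. Regunathan and K.~Rose, ``On zero-error coding of correlated sources,'' \emph{IEEE Trans. Inform. Theory}, 49(11):2856--2873, 2003.

\bibitem{KN}
E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{LL1}
M.~Le Treust and S.~Lasaulce, ``Resilient source coding,'' arXiv:1210.6334, 2012.

\bibitem{LL2}
M.~Le Treust and S.~Lasaulce, ``Transforming monitoring structures with resilient encoders. Application to repeated games,'' arXiv:1210.6241, 2012.

\bibitem{MS}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Rota}
G.-C. Rota, ``On the foundations of combinatorial theory I. Theory of M\"obius functions,'' \emph{Z. Wahrsch. Verw. Gebiete}, 2:340--368, 1964.

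\bibitem{Shannon}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell System Tech. J.}, 27:379--423, 1948.

\bibitem{SW}
D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inform. Theory}, 19(4):471--480, 1973.

\bibitem{Tao}
T.~Tao, ``A symmetric formulation of the Croot--Lev--Pach--Ellenberg--Gijswijt capset bound,'' \emph{What's New} (blog), May 2016.

\bibitem{Wit}
H.~S. Witsenhausen, ``The zero-error side information problem and chromatic numbers,'' \emph{IEEE Trans. Inform. Theory}, 22(5):592--593, 1976.

\end{thebibliography}

\end{document}
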